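# Identifying Mechanisms from a Degenerate Mixture When the Encoder Is Also a Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Nahrstedt and Koyejo (2022) learn causal mechanisms with a degenerate mixture prior, and they train an encoder so that the generator becomes invertible. We ask whether the encoder contributes more than invertibility, since it also forces the inverse to be a neural network. We show that it does. Smooth invertibility alone does not give the disentanglement that they state. Suppose, however, that generator and encoder are tanh, sigmoid, SiLU or GELU networks of any size. Then a latent variable is identified up to scale in a mixture component whenever it is the only variable of that component that some other component lacks. The component densities may be arbitrary and unknown. The criterion is exact: a proper block of variables is identifiable if and only if each of its variables passes this test. For the original pattern of private and shared variables, a mechanism's private block is therefore identifiable precisely when it is one-dimensional. The main tool is a rigidity theorem: a network with a network inverse that preserves one hyperplane must permute all hyperplanes parallel to it.

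**Keywords:** causal mechanisms, degenerate mixture, identifiability, self-supervision, sparse autoencoder

## 1. Introduction

Wang et al. (2022), hereafter WNK, model data as the output of several generating mechanisms followed by a shared transforming mechanism. Generating mechanism $i$ owns a latent block $z_{G_i}$, which is zero unless that mechanism is active. The transformation owns a block $z_T$, which is always active. The latent space is thus a union of coordinate subspaces. Theorem 4 of WNK asserts that this shape, together with smooth invertibility, keeps $z_T$ out of the learned blocks $\hat z_{G_i}$.

The proposed argument uses only the zero pattern of the prior. If it held, it would need no labels, no independence and no knowledge of the latent density. Later results for degenerate latent variables need either a linear generator (Xu et al., 2024) or Gaussian components (Xu et al., 2024, 2026).

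The argument has a gap. It assumes that if $\hat z_{G_i}$ responds to $z_T$ somewhere, then it also does so where $z_{G_i}=0$. This is true of linear maps and false of smooth ones. Section 6 gives a counterexample that preserves the Gaussian prior of WNK exactly.

The training method of WNK does not search over all smooth invertible maps, however. Its self-supervision loss vanishes only if one network undoes another. We therefore ask: *what does the zero pattern identify when both the generator and its inverse are networks?* Our contributions are as follows.

- We prove that a bijection which is a network in both directions, and which preserves $\{z_1=0\}$, can only rescale $z_1$ (Theorem 7).
- We determine exactly which blocks of variables are identifiable, for every zero pattern and arbitrary unknown densities (Theorem 8). This covers mechanisms that share some of their variables, which WNK leave to future work.
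- We show that the disentanglement claimed by WNK holds exactly for one-dimensional private blocks (Corollary 9).
- We show that a sparsity constraint can replace the prior (Corollary 10). For a fixed architecture with bounded weights, small loss implies approximate disentanglement (Proposition 11).

## 2. The Generative Model with a Network Inverse

### 2.1. Generative Model

Fix one activation from tanh, the logistic sigmoid, SiLU and GELU. The true model and the learned model both use it.

**Definition 1** *A network is a map computed by finitely many ordered neurons. Each neuron applies the activation to an affine function of the inputs and the earlier neurons. Each output is an affine function of the inputs and the neurons.*

Depth and width are unrestricted. Dense, convolutional and residual layers are allowed, and products of neurons are not. Networks are real analytic and closed under composition. We often use the fact that an analytic function on $\mathbb R^q$ which vanishes on a set of positive measure vanishes everywhere.

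**Definition 2** *A self-invertible model consists of:*

1. *distinct nonempty sets $S_1,\dots,S_K$ with union $\{1,\dots,n\}$, which define subspaces $\mathcal Z_i=\{z\in\mathbb R^n: z_j=0\text{ for }j\notin S_i\}$ with union $\mathcal Z$;*
2. *a prior $\mu=\sum_i w_i\mu_i$, where $w_i>0$ and $\mu_i$ has a Lebesgue density on $\mathcal Z_i$;*
3. *an injective map $g:\mathcal Z\to\mathbb R^D$ such that each restriction $g_i=g|_{\mathcal Z_i}$ is a network, and $E_i\circ g_i=\mathrm{id}$ for some network $E_i:\mathbb R^D\to\mathcal Z_i$.*

*Its data law is the law of $x=g(z)$ for $z\sim\mu$.*

**Relation to Self-supervision** Let $g$ and $E$ be networks with $\mathbb E_\mu\|z-E(g(z))\|^2=0$. By analyticity, $E\circ g=\mathrm{id}$ on all of $\mathcal Z$. Condition 3 then holds, with $E_i$ equal to $E$ followed by the projection onto $\mathcal Z_i$.

**Expressiveness** Exact invertibility does not limit approximation power when the data dimension is large.

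**Proposition 3** *Let $D\ge 3n+1$. On any compact set, every continuous map $\mathbb R^n\to\mathbb R^D$ is a uniform limit of networks that have network left inverses.*

The proof is in Appendix A.1.

### 2.2. Degenerate Mixture Priors

The densities in Definition 2 may have any dependence structure and any support. In particular, the data need not come near the places where components meet.

The *WNK pattern* is $S_i=G_i\cup T$, where $K\ge2$ and the sets $G_1,\dots,G_K,T$ are disjoint and nonempty. Their Eq. (1) is this pattern with standard Gaussian components. Like their Theorem 4, we work without the one-hot index that their implementation appends. Section 6 returns to it.

**Running Example** We borrow their two-digit example. Let $a$ control the shape of a 4, let $b$ control the shape of a 9, and let $t$ control stroke thickness. Then $S_1=\{a,t\}$ and $S_2=\{b,t\}$. The question is whether the learned $\hat a$ can depend on $t$.

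## 3. Identifiability Analysis

### 3.1. Definition of Identifiability

Hats denote a second self-invertible model. We compare the two models through $h=\hat g^{-1}\circ g$. Lemma 6 shows that $h$ is defined on all of $\mathcal Z$ when the data laws agree.

**Definition 4** *A nonempty block $B\subsetneq S_i$ is identifiable in component $i$ if the following holds for every self-invertible model with the same data law: some set of coordinates of $h$ is, on $\mathcal Z_i$, an injective function of $z_B$ alone.*

This notion is coarse-grained, since it permits any mixing inside $B$.

**Definition 5** *A variable $j$ is exposed in component $i$ if $S_i\setminus S_l=\{j\}$ for some $l$.*

Equivalently, another component meets $\mathcal Z_i$ exactly in the hyperplane $z_j=0$. In the running example, $a$ is exposed in the first component and $t$ is not.

### 3.2. Identifiability of Self-invertible Models

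We first recover the components and their pattern.

**Lemma 6** *Suppose that two self-invertible models satisfy one of these conditions:*

*(i) their data laws have the same null sets;*

*(ii) $g(\mathcal Z)=\hat g(\hat{\mathcal Z})$, and in neither model does one set $S_i$ contain another.*

*Then $\hat K=K$ and $\hat n=n$. After relabeling components and variables, $\hat S_i=S_i$ for all $i$. Moreover, $h$ restricts to a bijection of each $\mathcal Z_i$ that is a network and has a network inverse.*

The proof is in Appendix A.2. It follows that $h$ preserves the intersections of components. For a smooth map, this says nothing about what happens away from those intersections. For our maps it does.

**Theorem 7** *Let $h:\mathbb R^q\to\mathbb R^q$ be a bijection such that $h$ and $h^{-1}$ are networks. If $h$ maps $\{z_1=0\}$ onto itself, then $h_1(z)=c\,z_1$ for a constant $c\neq0$.*

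The idea is that an exact identity between these networks cannot depend on the value of the activation at a generic point. If $h_1$ is not affine, we change one such value so that $h_1$ outputs zero at a point with $z_1\ne0$. The inverse network must still recover $z_1$. It must also still return zero whenever its first input is zero, and these two demands conflict. Appendices A.3 and A.4 give the proof.

Our main identifiability result follows.

**Theorem 8** *Consider any self-invertible model.*

*(a) Under either condition of Lemma 6, and after its relabeling, there are constants $c_j\ne0$ such that*
$$h_j(z)=c_j\,z_j\qquad\text{for all }z\in\mathcal Z_i$$
*whenever $j$ is exposed in component $i$. The constant $c_j$ does not depend on $i$.*

*(b) A nonempty block $B\subsetneq S_i$ is identifiable in component $i$ if and only if every $j\in B$ is exposed in component $i$.*

The proof is in Appendix A.5. In this class there is no strictly coarse-grained regime: a proper block can be identified only if each of its variables is identified up to scale.

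**Corollary 9** *For the WNK pattern, $z_{G_i}$ is identifiable in component $i$ if and only if $|G_i|=1$. If all private blocks are one-dimensional, then every self-invertible model with the same data law satisfies, after relabeling,*
$$\hat z_{G_i}=c_i\,z_{G_i}\quad\text{on all of }\mathcal Z,\qquad i=1,\dots,K.$$
*No part of $z_T$ is identifiable.*

The asymmetry that WNK describe is therefore correct for scalar private variables: $\hat z_G$ ignores $z_T$, while $\hat z_T$ may depend on $z_G$. Their own choices fall on both sides of the threshold. They take $|G_i|=1$ for MNIST and Sprites, and $|G_i|=2$ for FashionMNIST.

Other patterns identify every variable in every component. One example is the family of all $k$-element sets with $k<n$. Another lets each sample use one of several generating mechanisms and one of several transformations, as in Parascandolo et al. (2018), and gives each mechanism one scalar variable.

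### 3.3. Comparison to Other Identifiability Results

**Linear Generators** Xu et al. (2024) identify sparse latent variables without a parametric law when the generator is linear. They use a condition from Lachapelle et al. (2023): for all $j\neq k$, some $S_l$ contains $k$ but not $j$. Theorem 8 removes linearity and finds the exact price of doing so. For example, the seven lines of the Fano plane satisfy the linear condition but expose no variable.

**Piecewise Affine Generators** Kivva et al. (2022) and Wu (2026) treat Gaussian mixture priors. The closest result is that of Xu et al. (2026), who allow degenerate components and reach permutation and scaling under a sparsity constraint. All three need Gaussian components in both the true and the learned model. We need only that densities exist.

**Analytic and Polynomial Generators** Manring and Huang (2026) allow any analytic diffeomorphism, for i.i.d. sources with a known density that has kinks. Their proof also arrives at a map that preserves a hyperplane, and then uses the density to make it rigid. We obtain rigidity from the encoder. Ahuja et al. (2023) allow general latent laws for polynomial generators with a full-rank coefficient matrix, which bounds the degree in terms of $D$.

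These function classes differ from ours, so the theorems are not nested. To our knowledge, Theorem 8 is the first identifiability theorem for degenerate mixtures that allows arbitrary component densities together with a dense class of generators.

## 4. Consequences for Self-supervised Training

Because the densities play no role, the learner does not need to specify a prior or train a discriminator. We use the sparsity constraint of Xu et al. (2024).

**Corollary 10** *Let $x=g(z)$ come from a self-invertible model. Let $\hat E$ and $\hat g$ be networks, with any code dimension, such that $\hat g(\hat E(x))=x$ almost surely. Then*
$$\mathbb E\|\hat E(x)\|_0\ \ge\ \mathbb E\|z\|_0 .$$
*If equality holds, then after deleting the code coordinates that vanish almost surely, $h=\hat E\circ g$ satisfies the conclusions of Lemma 6 and Theorem 8(a).*

If the true model has a single generator network and a single encoder network, the bound is attained. Every sparsest exact autoencoder then recovers the number of mechanisms, their pattern and all exposed variables.

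We next allow a nonzero loss. Fix a true model with the WNK pattern and all $|G_i|=1$. Give the learner a fixed prior $\hat\mu$ with that pattern and networks $\hat g_\theta,\hat E_\theta$ of fixed architecture, with $\theta$ in a closed ball $\Theta$. The Wasserstein and self-supervision terms of the WNK objective are
$$\mathcal L(\theta)=W_1(p_{\hat g_\theta},p_g)+\mathbb E_{\hat\mu}\|\hat z-\hat E_\theta(\hat g_\theta(\hat z))\|^2,$$
where $p_{\hat g_\theta}$ and $p_g$ are the two data laws. Write $G=\bigcup_iG_i$.

**Proposition 11** *For each $R>0$ there are $C,\alpha>0$ such that, for all $\theta\in\Theta$,*
$$\sum_i\int_{z\in\mathcal Z_i,\ \|z\|\le R}\Big\|\frac{\partial(\hat E_\theta\circ g_i)_G}{\partial z_T}\Big\|^2dz\ \le\ C\,\mathcal L(\theta)^\alpha .$$

The proofs are in Appendices A.6 and A.7. The constants in Proposition 11 are not explicit, and we claim no bound that is uniform over architectures.

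## 5. Related Work

**Identifiability of Network Weights** Sussmann (1992), Fefferman (1994) and Vlačić and Bölcskei (2021) show that tanh networks compute the same function only for the obvious reasons. Lemma 12 in the appendix is a statement of this kind, and for tanh it is essentially theirs. We prove the form that we need from a theorem of Ax (1971) and from Liouville's argument that the error function is not elementary (Rosenlicht, 1972).

**Algebraic Analogues** For polynomial maps with polynomial inverses, the analogue of Theorem 7 follows from the irreducibility of $h_1$. Networks are not closed under products, so that argument is unavailable. Our proof was suggested instead by the theorem of Magnus (1930) that an element of a free group is determined, up to conjugacy and inversion, by its normal closure.

**Injective Flows** The construction for Proposition 3 uses two additive coupling layers (Dinh et al., 2014). Puthawala et al. (2022) give related approximation theorems.

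## 6. Counterexamples

This section shows that five natural changes to the assumptions each break Corollary 9. We use the running example. Each map $\Psi$ below preserves the first component, fixes the second pointwise, and makes $\hat a$ depend on $t$. Composing $g$ with $\Psi$ or $\Psi^{-1}$, and transporting the prior accordingly, leaves the data law unchanged.

**Smooth Maps** Let $\Phi$ be the normal distribution function. Under the Gaussian prior, $(\Phi(a),\Phi(t))$ is uniform on the unit square in the first component. Rotate the circle of radius $r$ about $(3/4,1/2)$ by an angle $\omega(r)$, where $\omega$ is smooth, equals $\pi/2$ for $r\le1/16$, and vanishes for $r\ge1/8$. This map preserves area and is the identity near $\{a\le0\}$. In the original coordinates it is a diffeomorphism of $\mathbb R^3$ that preserves the prior. Near the center of rotation, $\hat a$ is a nonconstant function of $t$ alone. This contradicts the disentanglement asserted in Theorem 4 of WNK. The construction follows Hyvärinen and Pajunen (1999).

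**No Encoder Network** Let $\phi$ be the activation and take
$$\hat a=a+\delta\,[\phi(a+t)-\phi(t)],\qquad 0<\delta\sup|\phi'|<1 .$$
This is a network and an analytic diffeomorphism. So it is not enough for both generators to be networks with analytic inverses.

**ReLU** The same formula with $\phi=\mathrm{ReLU}$ and $\delta=1/2$ gives a piecewise affine homeomorphism. Its inverse is continuous and piecewise affine, and hence is a ReLU network (Arora et al., 2018).

**Products of Neurons** Let $s$ be the logistic sigmoid. The map $\hat a=a\,(1+s(t))$ has the inverse $a=\hat a\,(1-\tfrac12s(t+\log2))$.

**A One-hot Index** Append the indicator $c$ of the first component as a latent coordinate. Then $\hat a=a+\phi(t+c)-\phi(t)$ is a network with a network inverse. The index separates the components and so removes the intersection that identified $a$.

The last four maps change the latent density, so they concern identifiability from the zero pattern alone. The implementation of WNK uses both ReLU and a one-hot index. Our guarantee applies to their model with a smooth activation and without that index.

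## 7. Conclusion and Future Work

Training an encoder to invert a generator imposes more than invertibility. For four standard smooth activations, it makes every exposed variable of a degenerate mixture identifiable up to scale, whatever the latent densities are. No proper block that contains an unexposed variable is identifiable.

The result assumes that the true generator lies in the same class as the learned one. Two questions remain open. The first is whether Theorem 7 holds for softplus, where the associativity of log-sum-exp creates identities that our proof does not handle. The second is how the constants in Proposition 11 depend on network size.

## References

K. Ahuja, D. Mahajan, Y. Wang, and Y. Bengio. Interventional causal representation learning. In *ICML*, 2023.

R. Arora, A. Basu, P. Mianjy, and A. Mukherjee. Understanding deep neural networks with rectified linear units. In *ICLR*, 2018.

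J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268, 1971.

E. Bierstone and P. Milman. Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS*, 67:5–42, 1988.

L. Dinh, D. Krueger, and Y. Bengio. NICE: Non-linear independent components estimation. arXiv:1410.8516, 2014.

C. Fefferman. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 10:507–555, 1994.

A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12:429–439, 1999.

B. Kivva, G. Rajendran, P. Ravikumar, and B. Aragam. Identifiability of deep generative models without auxiliary information. In *NeurIPS*, 2022.

E. Kolchin. Algebraic groups and algebraic dependence. *American Journal of Mathematics*, 90:1151–1164, 1968.

S. Lachapelle et al. Synergies between disentanglement and sparsity: Generalization and identifiability in multi-task learning. In *ICML*, 2023.

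M. Leshno, V. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6:861–867, 1993.

W. Magnus. Über diskontinuierliche Gruppen mit einer definierenden Relation (Der Freiheitssatz). *Journal für die reine und angewandte Mathematik*, 163:141–165, 1930.

I. Manring and K. Huang. Kinks vs. smoothness: Identifiability of real analytic nICA for Laplace-like sources. arXiv:2609.21926, 2026.

G. Parascandolo, N. Kilbertus, M. Rojas-Carulla, and B. Schölkopf. Learning independent causal mechanisms. In *ICML*, 2018.

M. Puthawala, M. Lassas, I. Dokmanić, and M. de Hoop. Universal joint approximation of manifolds and densities by simple injective flows. In *ICML*, 2022.

M. Rosenlicht. Integration in finite terms. *American Mathematical Monthly*, 79:963–972, 1972.

H. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks*, 5:589–593, 1992.

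V. Vlačić and H. Bölcskei. Affine symmetries and neural network identifiability. *Advances in Mathematics*, 376, 2021.

X. Wang, K. Nahrstedt, and S. Koyejo. Identifying coarse-grained independent causal mechanisms with self-supervision. In *CLeaR*, 2022.

P. Wu. Beyond ICA: Identifiability by symmetry breaking. arXiv:2607.23182, 2026.

D. Xu et al. A sparsity principle for partially observable causal representation learning. In *ICML*, 2024.

D. Xu, S. Lachapelle, and S. Magliacane. Identifiability of potentially degenerate Gaussian mixture models with piecewise affine mixing. In *AISTATS*, 2026. arXiv:2604.13218.

## Appendix A. Proofs

The class of networks does not change if we rescale the input or output of the activation, or add an affine function to it. We may therefore take the activation to be
$$\phi(u)=\tanh u,\qquad \phi(u)=u\tanh u,\qquad\text{or}\qquad \phi(u)=uP(u),\quad P(u)=\int_0^ue^{-s^2}ds .$$
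These represent tanh and the sigmoid, SiLU, and GELU, respectively. In each case $\phi$ is not a polynomial, and $\phi(-u)=\varepsilon\phi(u)$ for a fixed sign $\varepsilon$.

Let $V$ be the vector space of scalar networks on $\mathbb R^q$, regarded as functions. Let $V_{-1}$ be the constants, let $V_0$ be the affine functions, and set
$$V_{\ell+1}=V_\ell+\operatorname{span}\{\phi(u):u\in V_\ell\}.$$
Then $V=\bigcup_\ell V_\ell$. An element of $V_\ell\setminus V_{\ell-1}$ has *depth* $\ell$.

### A.1. Proof of Proposition 3

Split the target map as $(f_1,f_2)$, with values in $\mathbb R^n\times\mathbb R^p$ and $p\ge2n+1$. Let $Q$ be the compact set. Networks approximate continuous maps uniformly on compact sets (Leshno et al., 1993), so we can choose a network $F$ close to $f_2$ on $Q$.

On the set $z\ne z'$, the map $(z,z',A)\mapsto F(z)-F(z')+A(z-z')$ is a submersion, where $A\in\mathbb R^{p\times n}$. Its zero set is a manifold of dimension $2n+pn-p<pn$, whose projection to the matrices is null. After adding a small linear map to $F$, we may thus assume that $F$ is injective.

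Choose a network $H$ close to the continuous map $(f_1-\mathrm{id})\circ F^{-1}$ on $F(Q)$. Then $z\mapsto(z+H(F(z)),F(z))$ is close to the target on $Q$. It has the exact left inverse $(x_1,x_2)\mapsto x_1-H(x_2)$. ∎

### A.2. Proof of Lemma 6

Put $M_i=g(\mathcal Z_i)=\{x:g_i(E_i(x))=x\}$, and define $\hat M_l$ likewise. These are zero sets of analytic maps. Hence
$$g_i^{-1}(\hat M_l)\text{ has positive measure in }\mathcal Z_i\quad\Longrightarrow\quad M_i\subseteq\hat M_l,\tag{1}$$
and the same holds with the models exchanged. We claim that each $M_i$ equals some $\hat M_l$.

Under (i), let $N$ be $M_i$ minus those $\hat M_l$ that do not contain $M_i$. By (1), $N$ has probability at least $w_i$ under the first model. It therefore has positive probability under some component $l$ of the second. By (1), $\hat M_l\subseteq M_i$. Since $\hat M_l$ meets $N$, we also have $M_i\subseteq\hat M_l$.

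Under (ii), two applications of (1) give $M_i\subseteq\hat M_l\subseteq M_{i'}$ for some $l$ and $i'$. Injectivity of $g$ gives $S_i\subseteq S_{i'}$, so $i=i'$. This proves the claim.

The $M_i$ are distinct, as are the $\hat M_l$. By symmetry $\hat K=K$, and we may label the components so that $\hat M_i=M_i$. Thus $h:\mathcal Z\to\hat{\mathcal Z}$ is a bijection. It maps $\mathcal Z_i$ onto $\hat{\mathcal Z}_i$ by the network $\hat E_i\circ g_i$, whose inverse is $E_i\circ\hat g_i$.

For each nonempty $I$, the map $h$ takes $\bigcap_{i\in I}\mathcal Z_i$ diffeomorphically onto $\bigcap_{i\in I}\hat{\mathcal Z}_i$. So $|\bigcap_{i\in I}S_i|=|\bigcap_{i\in I}\hat S_i|$. By inclusion–exclusion, the two models have equally many variables that belong to exactly the sets indexed by $I$. Matching these variables gives the relabeling. ∎

### A.3. Linear Independence of Neurons

**Lemma 12** *Let $u_1,\dots,u_N\in V$ be nonconstant, with $u_i\ne\pm u_j$ for $i\neq j$. Then $1,z_1,\dots,z_q,\phi(u_1),\dots,\phi(u_N)$ are linearly independent.*

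We use two classical theorems. Both are applied in the fraction field of the analytic functions on $\mathbb R$, whose constants are $\mathbb R$.

- **Ax (1971).** If $b_1,\dots,b_r$ are analytic and $\mathbb Q$-linearly independent modulo constants, with $r\ge1$, then $\mathbb R(b_1,\dots,b_r,e^{b_1},\dots,e^{b_r})$ has transcendence degree at least $r+1$ over $\mathbb R$.
- **Ostrowski's theorem (see Kolchin, 1968).** Let $F\supseteq\mathbb R$ be a differential subfield. If elements whose derivatives lie in $F$ are algebraically dependent over $F$, then a nontrivial real linear combination of them lies in $F$.

**Proof** Restrict to a line on which every $u_j$ is nonconstant and no $u_i\pm u_j$ with $i\ne j$ vanishes identically. This reduces the lemma to one variable $t$. In a linear relation, move everything except the $\phi(u_j)$ with $u_j$ of greatest depth to one side. It then suffices to rule out
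$$\sum_{j=1}^Nc_j\phi(u_j)=f\in V_\ell,\tag{2}$$
where $N\ge1$, all $c_j\ne0$, and all $u_j$ have depth $\ell\ge0$.

**Case 1: $\phi(u)=u^m\tanh u$ with $m\in\{0,1\}$.**

We first show that if $b_1,\dots,b_r\in V$ are $\mathbb Q$-independent modulo constants, then $t,e^{b_1},\dots,e^{b_r}$ are algebraically independent. Fix networks that compute the $b_k$. Enlarge the list with some of their pre-activations, keeping it independent, until it spans all those pre-activations over $\mathbb Q$ modulo constants. The exponential of each pre-activation is then algebraic over $\mathbb R(t,e^{b_1},\dots,e^{b_r})$. Going through the neurons in order, so is every neuron and every $b_k$. Ax's theorem gives the claim.

Now choose $b_1,\dots,b_r\in V_\ell$ to represent a $\mathbb Z$-basis of the group generated by the $u_j$ in $V_\ell/V_{\ell-1}$. Then $u_j=n_j\cdot b+v_j$, with $n_j\in\mathbb Z^r\setminus\{0\}$ and $v_j\in V_{\ell-1}$. The field $L=\mathbb R(t,e^v:v\in V_{\ell-1})$ contains $V_\ell$. By the claim, the $e^{b_k}$ are algebraically independent over $L$. For each $s\in\mathbb R^r$, the substitution $e^{b_k}\mapsto e^{s_k}e^{b_k}$ is therefore a field automorphism over $L$. Applying it to (2) gives
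$$\sum_jc_j\,u_j^m\tanh(u_j+n_j\cdot s)=f .$$

Fix $t$ so that the numbers $\beta_j=u_j(t)$ have distinct nonzero absolute values. Take $s=\zeta s^0$, where $\alpha_j=n_j\cdot s^0\ne0$ for all $j$. Then $\sum_jc_j'\tanh(\alpha_j\zeta+\beta_j)$ is constant in $\zeta$, with all $c'_j\ne0$. Since tanh is odd, we may assume that all $\alpha_j>0$.

Choose $j$ with $\alpha_j$ largest. Its term has a pole at the complex point $\zeta=(\mathrm i\pi/2-\beta_j)/\alpha_j$. At that point, the argument of any other term $l$ has imaginary part in $(0,\pi/2]$. A pole of that term would require $\alpha_l=\alpha_j$ and $\beta_l=\beta_j$, which is excluded. So the sum has a pole, a contradiction.

**Case 2: $\phi(u)=uP(u)$.**

Let $N_\ell$ contain one element from each pair $\pm u$ of depth $\ell$. Define differential fields
$$L_0=\mathbb R(t),\qquad F_\ell=L_\ell(e^{-u^2}:u\in V_\ell),\qquad L_{\ell+1}=F_\ell(P(u):u\in N_\ell).$$
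Then $V_\ell$ lies in the ring $B_\ell=\mathbb R[t,P(u):u\in N_0\cup\dots\cup N_{\ell-1}]\subseteq L_\ell$.

We prove by induction that the $P(u)$ with $u\in N_\ell$ are algebraically independent over $F_\ell$. This rules out (2). By the earlier steps of the induction, $B_\ell$ is a polynomial ring in the listed generators. If step $\ell$ fails, Ostrowski's theorem gives
$$w=\sum_jd_jP(u_j)\in F_\ell,$$
with distinct $u_j\in N_\ell$ and nonzero reals $d_j$.

*Step 1: a distinguished variable.* If $\ell=0$, set $\theta=t$ and $k=\mathbb R$. If $\ell\ge1$, then $u_1$ contains a nonzero multiple of $vP(v)$ for some $v\in N_{\ell-1}$. Set $\theta=P(v)$, and let $k$ be generated over $F_{\ell-1}$ by the other $P(\tilde v)$ with $\tilde v\in N_{\ell-1}$.

In both cases $k$ is a differential field, $L_\ell=k(\theta)$, $\theta$ is transcendental over $k$, and $\theta'\in k$. Differentiation does not raise degrees in $\theta$. We can write $u_j=a_j\theta+b_j$ with $a_j,b_j\in k$ and $a_1\ne0$. For $\ell\ge1$, each $a_j$ is a real multiple of $v$.

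*Step 2: $e^{u_1^2-u_j^2}\notin L_\ell$ for $j\ne1$.* Put $p=u_1^2-u_j^2=p_2\theta^2+p_1\theta+p_0$. For $\ell=0$, $p$ is a nonconstant polynomial, so $e^p$ is not rational.

Let $\ell\ge1$ and suppose that $e^p\in k(\theta)$. Then $p'$ is a logarithmic derivative, so it has degree at most zero in $\theta$. Comparing coefficients shows that $p_2$ is constant and then that $2p_2\theta+p_1$ is constant. Hence $p_2=0$ and $p_1\in\mathbb R$. Changing the sign of $u_j$ if needed, we get $a_j=a_1$ and $p_1=2a_1(u_1-u_j)$. This is the product of a nonconstant element and a nonzero element of the polynomial ring $B_\ell$, so it cannot be constant.

*Step 3: isolating $u_1$.* Let $A$ be the sum of the lines $L_\ell\,y$, where $y$ ranges over the multiplicative group generated by the $e^{-u^2}$ with $u\in V_\ell$. It is a ring with fraction field $F_\ell$, and each line is stable under differentiation.

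The sum of the distinct lines is direct. Indeed, take a shortest relation, divide it by one of its terms, and differentiate. By minimality every other term is constant, so it lies on the same line as $1$, which is a contradiction.

Next, $w\in A$. Since $w'\in A$, the nonzero ideal $\{a\in A:aw\in A\}$ is closed under differentiation. Take a nonzero element of it with the fewest components, and divide it by one of them. Its derivative has fewer components and so vanishes. The ideal thus contains a nonzero constant.

Let $r\,e^{-u_1^2}$ be the component of $w$ on the line of $e^{-u_1^2}$. By Step 2, comparing components in $w'=\sum_jd_ju_j'e^{-u_j^2}$ gives
$$r'-2u_1u_1'\,r=d_1u_1',\qquad r\in k(\theta).\tag{3}$$

*Step 4: equation (3) has no solution.* A monic irreducible polynomial in $k[\theta]$ has a nonzero derivative of smaller degree. A pole of $r$ at such a polynomial would give $r'$ a pole of higher order, which nothing in (3) can cancel. So $r\in k[\theta]$. Also $r\ne0$, because $u_1'\ne0$. But then $u_1u_1'r$ has degree $1+\deg u_1'+\deg r$, which exceeds the degrees of both $r'$ and $u_1'$. This contradicts (3). ∎

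### A.4. Proof of Theorem 7

Let $\mathcal U$ contain one element from each pair $\pm u$ of nonconstant elements of $V$. By Lemma 12, every $f\in V$ has a unique *normal form*
$$f=\text{affine}+\sum_{u\in\mathcal U}c_u\phi(u).$$
Call the finitely many $u$ with $c_u\ne0$ the *parents* of $f$. By uniqueness, the parents of an element of $V_\ell$ lie in $V_{\ell-1}$.

**Evaluation with another activation.** Let $p\in\mathbb R^q$, and let $\rho:\mathbb R\to\mathbb R$ be any function with $\rho(-s)=\varepsilon\rho(s)$. Using normal forms and induction on depth, define a linear functional $\lambda:V\to\mathbb R$ as follows. Set $\lambda(a)=a(p)$ for affine $a$, and
$$\lambda(\phi(u))=\rho(\lambda(u))\tag{4}$$
for $u\in\mathcal U$. By parity, (4) holds for every nonconstant $u$. It also holds for a constant $u$ whenever $\rho(u)=\phi(u)$.

**Two runs of the inverse.** Write $f=h_1$, and fix a network that computes $k=(h^{-1})_1$. The hypotheses give two identities in $V$:
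$$k(f,h_2,\dots,h_q)=z_1,\qquad k(0,h_2,\dots,h_q)=0 .\tag{5}$$
In these two runs of the network, every pre-activation is an element of $V$. Let $\mathcal C$ be the finite set of those that are constant.

**Choice of $p$ and $\rho$.** Suppose that $f$ is not affine, and let its depth be $\ell+1$. Then $f$ has a parent $u_0$ of depth $\ell$, with coefficient $c_0\ne0$. Let $\mathcal A\subseteq V_\ell$ be the finite set consisting of the parents of $f$, their parents, and so on. Choose $p$ with $p_1\ne0$ such that
$$s_0:=u_0(p)\ \notin\ \{0\}\cup\{\pm c:c\in\mathcal C\}\cup\{\pm u(p):u\in\mathcal A,\ u\ne u_0\}.$$
This only requires avoiding the zeros of finitely many nonzero analytic functions. Let $\rho=\phi$ except at $\pm s_0$, where we set
$$\rho(s_0)=\phi(s_0)-f(p)/c_0,\qquad \rho(-s_0)=\varepsilon\rho(s_0).$$

We claim that $\lambda(u)=u(p)$ for all $u\in\mathcal A$, by induction on depth. Each parent $v$ of $u$ lies in $\mathcal A\cap V_{\ell-1}$, so $v\ne u_0$. Hence $\lambda(\phi(v))=\rho(v(p))=\phi(v(p))$, and the claim follows.

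Thus $\lambda$ agrees with evaluation at $p$ on every term of the normal form of $f$ except $\phi(u_0)$. Therefore
$$\lambda(f)=f(p)+c_0\,[\rho(s_0)-\phi(s_0)]=0 .$$

**The contradiction.** The inputs of the two runs in (5) now have the same values under $\lambda$. Equation (4) holds at every neuron of both runs, because $\rho=\phi$ on $\mathcal C$. By induction over the neurons, the two outputs have the same value under $\lambda$. This says that $p_1=\lambda(z_1)=\lambda(0)=0$, contrary to the choice of $p$.

So $h_1$ is affine. It vanishes on $\{z_1=0\}$ and is not identically zero, so $h_1=c\,z_1$ with $c\ne0$. ∎

### A.5. Proofs of Theorem 8 and Corollary 9

(a) Let $S_i\setminus S_l=\{j\}$. By Lemma 6, $h|_{\mathcal Z_i}$ and its inverse are networks. The map $h$ takes $\mathcal Z_i\cap\mathcal Z_l=\{z\in\mathcal Z_i:z_j=0\}$ onto itself. Theorem 7 gives $h_j=c_jz_j$ on $\mathcal Z_i$. The constant equals $h_j(e_j)$, where $e_j$ is the $j$th unit vector, so it does not depend on $i$.

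(b) If every variable in $B$ is exposed, apply (a). Conversely, let $j\in B$ be unexposed in component $i$. The set $A=S_i\setminus\{j\}$ is nonempty because $B\ne S_i$. Choose $\beta$ with $\phi^{(|A|)}(\beta)\ne0$, and define
$$\psi(z)=\sum_{I\subseteq A}(-1)^{|A\setminus I|}\,\phi\Big(\beta+\sum_{a\in I}z_a\Big),\qquad \Psi(z)=z+\psi(z)\,e_j .$$
If $z_a=0$ for some $a\in A$, the terms of $\psi$ cancel in pairs. The mixed derivative of $\psi$ at the origin, taken once in each variable of $A$, is $\phi^{(|A|)}(\beta)\neq 0$. So $\psi$ depends on every variable in $A$. It does not involve $z_j$, so $\Psi$ has the network inverse $z\mapsto z-\psi(z)e_j$.

The map $\Psi$ takes every $\mathcal Z_l$ onto itself. This is clear if $j\in S_l$. If $j\notin S_l$, then $S_l$ also omits some $a\in A$, because $j$ is unexposed. In that case $\psi=0$ on $\mathcal Z_l$.

Hence $\hat g=g\circ\Psi^{-1}$, with prior $\Psi_*\mu$, is a self-invertible model with the same data law, and $h=\Psi$. On $\mathcal Z_i$, the coordinate $h_j$ depends on the variables in $S_i\setminus B$. The only nonzero coordinates of $h$ that are functions of $z_B$ alone are the $z_a$ with $a\in B\setminus\{j\}$. They do not determine $z_j$, so $B$ is not identifiable.

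For Corollary 9, note that $S_i\setminus S_l=G_i$ for all $l\ne i$. A variable is therefore exposed exactly when it is the only member of $G_i$. The identity $\hat z_{G_i}=c_iz_{G_i}$ extends to the other components because both sides vanish there. ∎

### A.6. Proof of Corollary 10

Put $f_i=\hat E\circ g_i$. The identity $E_i\circ\hat g\circ f_i=\mathrm{id}$ holds $\mu_i$-almost surely, and hence on all of $\mathcal Z_i$. So $f_i$ is an immersion. Let $\hat S_i$ be the set of its coordinates that are not identically zero. Then $|\hat S_i|\ge|S_i|$, and by analyticity $\|f_i(z)\|_0=|\hat S_i|$ almost surely. This proves the inequality.

Equality forces $|\hat S_i|=|S_i|$ for all $i$. Each $f_i$ is then a local diffeomorphism into the coordinate subspace of $\hat S_i$, so $(f_i)_*\mu_i$ has a density there. Delete the unused coordinates and merge any components with equal $\hat S_i$. The law of $\hat E(x)$ is now a prior as in Definition 2, and $\hat E\circ\hat g=\mathrm{id}$ almost surely under it. The learner is therefore a self-invertible model with the same data law, and Lemma 6 and Theorem 8 apply. ∎

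### A.7. Proof of Proposition 11

We use the Łojasiewicz inequality (Bierstone and Milman, 1988). If $F$ and $H$ are analytic near a closed ball $\Theta$, and $H$ vanishes at every zero of $F$ in $\Theta$, then $|H|\le C|F|^\alpha$ on $\Theta$ for some $C,\alpha>0$.

Let $H(\theta)$ be the left side of the proposition. Let $\Pi_i$ be the projection onto $\mathcal Z_i$, and set
$$\chi(x)=\prod_i\|x-g_i(E_i(x))\|^2,\qquad \hat\chi_\theta(x)=\prod_i\|x-\hat g_\theta(\Pi_i\hat E_\theta(x))\|^2 .$$
Choose a closed ball $Q$ that has positive mass under every $\mu_i$ and every $\hat\mu_i$. Define
$$F(\theta)=\int_Q\Big(\|\hat z-\hat E_\theta(\hat g_\theta(\hat z))\|^2+\chi(\hat g_\theta(\hat z))\Big)d\hat\mu(\hat z)+\int_Q\hat\chi_\theta(g(z))\,d\mu(z).$$
Both $F$ and $H$ are finite sums of integrals of jointly analytic functions over compact sets, so they are analytic in $\theta$.

Suppose that $F(\theta)=0$. By analyticity, the learner is self-invertible, $\chi$ vanishes on $\hat g_\theta(\mathcal Z)$, and $\hat\chi_\theta$ vanishes on $g(\mathcal Z)$. So the two ranges coincide. Theorem 8(a), under condition (ii) of Lemma 6, gives $H(\theta)=0$. Hence $H\le CF^\alpha$.

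It remains to bound $F$ when $\mathcal L$ is finite. Couple $z$ and $\hat z$ so that $x=g(z)$ and $\hat x=\hat g_\theta(\hat z)$ attain the Wasserstein distance, and put
$$\Delta=\|x-\hat x\|+\|\hat z-\hat E_\theta(\hat x)\|.$$
We claim that $\chi(\hat x)\le C'\Delta$ when $\hat z\in Q$, and that $\hat\chi_\theta(x)\le C'\Delta$ when $z\in Q$, uniformly over $\Theta$.

For $\Delta>1$, this holds because both quantities are bounded. For $\Delta\le1$, the points at which the networks are evaluated lie in a fixed bounded set, where the networks are uniformly Lipschitz. The first bound then follows from $\chi(x)=0$. For the second, choose $i$ with $\hat z\in\mathcal Z_i$. Then
$$\|x-\hat g_\theta(\Pi_i\hat E_\theta(x))\|\le\|x-\hat x\|+\|\hat g_\theta(\Pi_i\hat z)-\hat g_\theta(\Pi_i\hat E_\theta(x))\|\le C''\Delta,$$
and all the factors of $\hat\chi_\theta(x)$ are bounded.

Since $\mathbb E\Delta\le\mathcal L+\sqrt{\mathcal L}$ and $F$ is bounded on $\Theta$, it follows that $F$ is at most a constant times $\sqrt{\mathcal L}$. Adjusting $C$ and $\alpha$ completes the proof. ∎
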